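# The Likelihood of Ordered Observations and Optimal Decoupling Exponents for Hammerstein Systems with Log-Lipschitz Noise

Claude

*Autonomous unpublished manuscript*

Abstract—**A Hammerstein system with a bounded characteristic and an exponentially stable linear subsystem is driven by an i.i.d. input of arbitrary distribution. The noise is i.i.d., and the logarithm of its density is Lipschitz. The likelihood of $n$ ordered input-output observations, a sum over $n!$ time orders, is determined up to a constant factor for every $n$ and every sample, however atypical. It follows that the mean of every nonnegative statistic of ordered observations lies between constant multiples of two of its $L_r$ means under independent sampling. Both critical exponents $r$ are found. Moment bounds, exponential inequalities, and high-probability oracle inequalities for such statistics thus pass from independent pairs to the system, with a change of exponent. The proofs apply to any stationary process whose conditional density is bounded from above and below and depends on the remote past with exponentially decaying strength.**

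## I. Introduction

Most nonparametric algorithms for recovering the nonlinearity in a Hammerstein system are regression estimates designed for independent pairs. Greblicki and Pawlak [11] and Greblicki [10] computed such estimates from pairs sorted by their inputs and obtained the rates known for independent data. The analysis in [10] rests on the observation that sorting reduces the correlations caused by the linear subsystem to order $1/n$. A statement about second moments suits estimates linear in the outputs. It does not reach an estimate whose bandwidth is chosen from the data, a difficulty pointed out in [10]. The underlying question is what the distribution of the ordered observations is.

We answer it up to a constant factor, for a bounded characteristic, exponentially stable dynamics, and noise with a log-Lipschitz density. Let $L_n(y)$ be the likelihood ratio of an ordered sample $y$ with respect to independent pairs having the same marginal distribution, and let $\nu_y$ be the empirical measure of $y$. Theorem 5.1 says that, for all $n$ and all $y$,

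$$C^{-1}e^{n\Lambda(\nu_y)}\le L_n(y)\le Ce^{n\Lambda(\nu_y)},$$

where $\Lambda$ is the value of a convex minimization problem. Theorem 6.1 then compares the observations $X$ with independent pairs $X^*$. There are finite positive numbers $r_-\le1\le r_+$ such that, for $0<r'<r_-$ and $r>r_+$,

$$c\,\big(E\Phi(X^*)^{r'}\big)^{1/r'}\le E\Phi(X)\le C\big(E\Phi(X^*)^r\big)^{1/r}$$

for every $n$ and every nonnegative statistic $\Phi$ of the ordered sample. The constants depend on neither $n$ nor $\Phi$, and neither threshold can be improved.

That particular smoothers behave as if weakly dependent data were independent is well known, see Hart [13] and Neumann [19]. Closest to our subject are two comparisons of whole samples. De Bernardini, Gallesco, and Popov [7] bound, uniformly in $n$, the total variation distance between the empirical measures of a Markov chain and of an independent sample. Such a bound does not control small probabilities. Han and Niles-Weed [12] and Liang and Han [17] bound the $\chi^2$ divergence for randomly permuted observations which are independent but not identically distributed. The data examined here are dependent, with infinite memory, and the estimate is pointwise and two-sided. Esposito and Mondelli [9] transfer inequalities to dependent data by Hölder's inequality, as we do. They use the likelihood ratio of the data in time order, whose norms in general grow exponentially.

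Our main step is a study of the unknown time order given the ordered sample. Removing one observation and reinserting it shows that a certain random function nearly solves a deterministic equation. The idea of deriving such mean-field equations by resampling is taken from Chatterjee [5].

## II. Identification Problem

The system is described by

$$Y_t=\sum_{i=0}^{\infty}b_i\,m(U_{t-i})+Z_t. \tag{2.1}$$

The inputs $U_t$ are i.i.d. with any distribution, and $m$ is a bounded Borel function. We assume $b_i=O(\gamma^i)$ for some $0<\gamma<1$, which holds for every asymptotically stable state space model. The noise is i.i.d., is independent of the input, and has a positive density $\psi$ such that

$$|\log\psi(z)-\log\psi(z')|\le \ell\,|z-z'| \tag{2.2}$$

for some $\ell$. Laplace, logistic, and Student densities satisfy (2.2). The normal density does not, see Section VIII.

Let $X_t=(U_t,Y_t)$ have distribution $\pi$. We use only the following property. The process $\{X_t\}$ is stationary with values in a standard Borel space $S$. Given its past $a=(X_{t-1},X_{t-2},\dots)$, the variable $X_t$ has a jointly measurable density $g(x|a)$ with respect to $\pi$, and

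$$|\log g(x|a)|\le B,\qquad |\log g(x|a)-\log g(x|a')|\le B\gamma^k \tag{2.3}$$

whenever $a$ and $a'$ share their first $k\ge0$ entries.

For system (2.1), $g((u,y)|a)$ equals $\psi(y-b_0m(u)-\xi(a))$ divided by its mean over $a$, where $\xi(a)$ is the contribution of past inputs. Since $\xi(a)-\xi(a')=O(\gamma^k)$, (2.2) implies (2.3).

Unless stated otherwise, $C$, $c>0$, $\beta<1$, and the constants in $O(\cdot)$ depend only on $B$ and $\gamma$. The total variation norm of a measure is $\|\cdot\|$, and the norm in $L_2(\nu)$ is $\|\cdot\|_\nu$. The measure with density $h$ with respect to $\nu$ is written $h\nu$.

The density of $X=(X_1,\dots,X_n)$ with respect to $\pi^n$ is

$$q_n(y)=E\prod_{t=1}^n g(y_t|y_{t-1},\dots,y_1,X_0,X_{-1},\dots).$$

Statistics of the ordered observations are exactly the symmetric functions of the sample. If $\Phi\ge0$ is symmetric and $X^*$ has distribution $\pi^n$, then

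$$E\Phi(X)=E\{\Phi(X^*)L_n(X^*)\},\qquad L_n(y)=\frac1{n!}\sum_\sigma q_n(y_\sigma), \tag{2.4}$$

where $y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(n)})$ and $\sigma$ runs over all permutations.

Fix $o\in S$. Let $q_n^\circ$ and $L_n^\circ$ be defined in the same way, with $(X_0,X_{-1},\dots)$ replaced by $(o,o,\dots)$. By (2.3), they differ from $q_n$ and $L_n$ by factors of at most $e^{B/(1-\gamma)}$.

For a finite nonzero measure $\alpha$ and a probability measure $\nu$ on $S$, define

$$\lambda(\alpha)=\lim_{k\to\infty}\Big(\int q_k\,d\alpha^k\Big)^{1/k},\qquad 
\Lambda(\nu)=\inf_h\Big\{\log\lambda(e^h\nu)-\int h\,d\nu\Big\}. \tag{2.5}$$

The infimum is over bounded measurable $h$. The limit exists by Lemma 3.1 and homogeneity. By Hölder's inequality, the expression in braces is convex in $h$.

## III. The Mean-Field Equation

Let $z=(\dots,z_{-1},z_0\,|\,z_1,z_2,\dots)$ be a two-sided sequence with a cut. Two sequences *agree to depth* $k$ if their entries coincide for $-k<t\le k$. Let $\operatorname{var}_k u$ be the supremum of $|u(z)-u(z')|$ over such pairs, and put $[u]=\sup_{k\ge0}\gamma^{-k}\operatorname{var}_ku$. Measurable functions with finite norm $\|u\|_{\mathcal B}=\sup|u|+[u]$ form a Banach algebra $\mathcal B$.

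Inserting $x$ at the cut multiplies the likelihood of $z$ by

$$w(x,z)=g(x|z_0,z_{-1},\dots)\prod_{t\ge1}\frac{g(z_t|z_{t-1},\dots,z_1,x,z_0,\dots)}{g(z_t|z_{t-1},\dots,z_1,z_0,\dots)}. \tag{3.1}$$

The logarithm of the $t$th ratio is at most $B\gamma^{t-1}$ in modulus. For $t\le k$, it changes by at most $2B\gamma^{t-1+k}$ when $z$ is altered beyond depth $k$. Hence $\|w(x,\cdot)\|_{\mathcal B}\le C$. Moreover, $w$ and all its partial products lie in $[1/K,K]$, for some $K=K(B,\gamma)\ge e$.

Write $z^{x|}=(\dots,z_0,x\,|\,z_1,\dots)$ and $z^{|x}=(\dots,z_0\,|\,x,z_1,\dots)$, and define

$$T_\alpha u(z)=\int w(x,z)u(z^{x|})\,\alpha(dx),\qquad T'_\alpha u(z)=\int w(x,z)u(z^{|x})\,\alpha(dx).$$

These operators on $\mathcal B$ are linear in $\alpha$ and have norms at most $C\|\alpha\|$. The operators $T_\alpha$ and $T'_{\alpha'}$ commute, because $w(x,z)w(x',z^{x|})$ and $w(x',z)w(x,z^{|x'})$ both telescope to the weight of inserting the word $xx'$.

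Let $\mathcal M$ be the convex set of measures with mass in $[1/K,K]$. The following lemma is proved in Appendix A.

*Lemma 3.1:* Let (2.3) hold and let $\alpha,\alpha'\in\mathcal M$. Then $\lambda(\alpha)$ exists and

$$c\le\lambda(\alpha)^{-k}\int q_k\,d\alpha^k\le C. \tag{3.2}$$

Put $A=T_\alpha T'_{\alpha'}$ and $\kappa=\lambda(\alpha)\lambda(\alpha')$. There are a positive linear functional $M$ with $M(1)=1$ and a function $v\ge c$ such that $Av=\kappa v$ and

$$\|\kappa^{-k}A^ku-M(u)v\|_{\mathcal B}\le C\beta^k\|u\|_{\mathcal B}. \tag{3.3}$$

As functions of $(\alpha,\alpha')$, the objects $\kappa$, $M$, $v$, and $G=\sum_{k\ge0}(\kappa^{-k}A^k-vM)$ are bounded in norm by $C$, together with their first two derivatives.

Denote $A,M,v,G$ by $A_\alpha,M_\alpha,v_\alpha,G_\alpha$ when $\alpha'=\alpha$, and let $R_\alpha(x)=M_\alpha(w(x,\cdot))$. Then

$$\lambda(\alpha)=\int R_\alpha\,d\alpha,\qquad \lambda(\alpha')=\int R_\alpha\,d\alpha'+O(\|\alpha'-\alpha\|^2). \tag{3.4}$$

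In particular, $1/K\le R_\alpha\le K$, and the first two derivatives of $R_\alpha(x)$ in $\alpha$ are bounded uniformly in $x$. The next lemma solves the minimization problem in (2.5).

*Lemma 3.2:* Let (2.3) hold. For every probability measure $\nu$ there is a function $\rho_\nu:S\to[1/K,K]$ such that

$$\rho_\nu=R_{\nu/\rho_\nu}. \tag{3.5}$$

If $\rho:S\to[1/K,K]$ is measurable and $\varepsilon=\rho-R_{\nu/\rho}$, then, for all $x$,

$$|\rho(x)-\rho_\nu(x)|\le|\varepsilon(x)|+C\|\varepsilon\|_\nu. \tag{3.6}$$

Moreover, for all probability measures $\nu$ and $\nu'$,

$$\Lambda(\nu)=\int\log\rho_\nu\,d\nu,\qquad \Lambda(\nu')=\int\log\rho_\nu\,d\nu'+O(\|\nu'-\nu\|^2). \tag{3.7}$$

*Proof:* For $|h|\le\log K$, put $\Xi(h)=e^hR_{e^h\nu}-1$. By Lemma 3.1, $\Xi$ is Lipschitz in $L_2(\nu)$. By Lemma B1 in Appendix B,

$$\int\big(\Xi(h)-\Xi(h')\big)(h-h')\,d\nu\ge c\|h-h'\|_\nu^2. \tag{3.8}$$

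Thus $h\mapsto h-\tau\Xi(h)$ is a contraction for small $\tau>0$. If $\tau K^2\le1$, it preserves the restriction $|h|\le\log K$. Indeed, for $R\in[1/K,K]$, the function $t-\tau(e^tR-1)$ is nondecreasing on $[-\log K,\log K]$ and moves neither endpoint outward. Let $h^*$ be the fixed point and set $\rho_\nu=R_{e^{h^*}\nu}$. Then $\rho_\nu=e^{-h^*}$ almost everywhere with respect to $\nu$, which gives (3.5).

Since $\Xi(-\log\rho)=-\varepsilon/\rho$, (3.8) yields $\|\rho-\rho_\nu\|_\nu\le C\|\varepsilon\|_\nu$. The identity $\rho-\rho_\nu=\varepsilon+R_{\nu/\rho}-R_{\nu/\rho_\nu}$ now gives (3.6). Taking $\rho=\rho_{\nu'}$, we get

$$\sup|\rho_{\nu'}-\rho_\nu|\le C\|\nu'-\nu\|. \tag{3.9}$$

By (3.4), $\lambda(\nu/\rho_\nu)=1$, and the convex expression in (2.5) has zero derivative at $h=-\log\rho_\nu$. This proves the first part of (3.7). Use the same $h$ in the definition of $\Lambda(\nu')$. By (3.4), $\lambda(\nu'/\rho_\nu)=1+O(\|\nu'-\nu\|^2)$, so

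$$\Lambda(\nu')\le\Lambda(\nu)+\int\log\rho_\nu\,d(\nu'-\nu)+C\|\nu'-\nu\|^2.$$

Exchanging $\nu$ and $\nu'$ and applying (3.9) gives the opposite bound. ■

All the objects above are obtained by integration and passage to limits, so they depend measurably on their parameters.

## IV. Ordered Observations in Dynamic Systems

Fix any $y\in S^n$ and put $\nu=\nu_y=n^{-1}\sum_i\delta_{y_i}$. In this section, $E$ refers only to a random permutation $\sigma$ drawn with probability proportional to $q_n^\circ(y_\sigma)$. For the process started from the past $(o,o,\dots)$, this is the conditional distribution of the time order given the ordered sample.

Extend $y_\sigma$ in both directions by the symbol $o$, and let $\zeta_j$ be this sequence cut after the $j$th entry of $y_\sigma$. Define

$$\hat M_\sigma(u)=\frac1n\sum_{j=1}^nu(\zeta_j),\qquad \hat\rho_\sigma(x)=\hat M_\sigma(w(x,\cdot)),\qquad \alpha_\sigma=\nu/\hat\rho_\sigma\in\mathcal M.$$

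Deleting one entry of $y_\sigma$ leaves the sequence seen from an entry at distance $d$ unchanged to depth $d-1$. Therefore

$$\text{a deletion changes }\ \sum_ju(\zeta_j)\ \text{ by at most }C\|u\|_{\mathcal B}. \tag{4.1}$$

A *move* deletes one observation and reinserts it anywhere. We call a number, measure, or element of $\mathcal B$ depending on $\sigma$ *slow* if its norm is at most $C$ and a move changes it by at most $C/n$ in norm. By (4.1), $\hat\rho_\sigma(x)$ and $\alpha_\sigma$ are slow. So is $\hat M_\sigma(u_\sigma)$ whenever $u_\sigma$ is slow.

*Lemma 4.1:* Let (2.3) hold, let $u_\sigma\in\mathcal B$ be slow, and put $\Delta=\hat M_\sigma(u_\sigma-A_{\alpha_\sigma}u_\sigma)$. Then

$$|E\Delta|\le C/n,\qquad E\Delta^2\le C/n.$$

*Proof:* We first prove the assertion with $T$ in place of $A$. Let $j(i)$ be the position of the observation with index $i$, and put $a_i=u_\sigma(\zeta_{j(i)})$. Thus $n^{-1}\sum_ia_i=\hat M_\sigma(u_\sigma)$.

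Let $\mathcal G_i$ be generated by the relative order of the other $n-1$ indices. Denote by $\eta_0,\dots,\eta_{n-1}$ the extended sequence of those observations, cut at each of its $n$ gaps. Given $\mathcal G_i$, observation $i$ occupies gap $j$ with probability proportional to the product (3.1) for $(y_i,\eta_j)$, stopped at $t=n-1-j$. This product equals $w(y_i,\eta_j)+O(\gamma^{n-1-j})$, and these errors have a bounded sum.

The $n$ possible permutations differ by one move, so $u_\sigma$ varies among them by $O(1/n)$. Consequently,

$$E\{a_i|\mathcal G_i\}=\frac{\sum_jw(y_i,\eta_j)\,u_\sigma(\eta_j^{\,y_i|})}{\sum_jw(y_i,\eta_j)}+O(1/n)
=\frac{\hat M_\sigma(T_{\delta_{y_i}}u_\sigma)}{\hat\rho_\sigma(y_i)}+O(1/n),$$

where the second equality follows from (4.1). The average of the last fraction over $i$ is $\hat M_\sigma(T_{\alpha_\sigma}u_\sigma)$. Hence

$$\Delta=\frac1n\sum_{i=1}^n\xi_i+O(1/n),\qquad \xi_i=a_i-E\{a_i|\mathcal G_i\},$$

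and $E\Delta=O(1/n)$. Since $\Delta$ is slow, $|\Delta-E\{\Delta|\mathcal G_i\}|\le C/n$. Thus

$$E\xi_i\Delta=E\,\xi_i\big(\Delta-E\{\Delta|\mathcal G_i\}\big)=O(1/n),$$

which gives $E\Delta^2=O(1/n)$.

For $T'$, repeat the argument with $a_i=u_\sigma(\zeta_{j(i)-1})$, whose average is $\hat M_\sigma(u_\sigma)+O(1/n)$. Finally, $u-Au=(u-T'u)+(T'u-TT'u)$, and $T'_{\alpha_\sigma}u_\sigma$ is slow. ■

The next lemma is the key to the paper. It shows that, although $\hat\rho_\sigma$ may fluctuate on the scale $n^{-1/2}$, its mean is determined to within $O(1/n)$.

*Lemma 4.2:* Let (2.3) hold. For all $n\ge1$, $y\in S^n$, and $x\in S$,

$$\log L^\circ_{n+1}(y,x)-\log L^\circ_n(y)=\log\rho_{\nu_y}(x)+O(1/n).$$

*Proof:* We first show that $\hat\rho_\sigma$ nearly solves (3.5). Fix $x$, and write $\alpha=\alpha_\sigma$, $A=A_\alpha$, and $\kappa=\lambda(\alpha)^2$. The function $f=w(x,\cdot)-R_\alpha(x)$ satisfies $M_\alpha(f)=0$. Define

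$$u_\sigma=G_\alpha f-\frac{\hat M_\sigma(AG_\alpha f)}{\kappa\,\hat M_\sigma(v_\alpha)}\,v_\alpha.$$

By Lemma 3.1, $u_\sigma$ is slow, uniformly in $x$. By construction,

$$u_\sigma-\kappa^{-1}Au_\sigma=f,\qquad \hat M_\sigma(Au_\sigma)=0.$$

Therefore the residual $\varepsilon_\sigma=\hat\rho_\sigma-R_{\alpha_\sigma}$ satisfies

$$\varepsilon_\sigma(x)=\hat M_\sigma(f)=\hat M_\sigma(u_\sigma-Au_\sigma).$$

Lemma 4.1 yields, for every $x$,

$$|E\varepsilon_\sigma(x)|\le C/n,\qquad E\varepsilon_\sigma(x)^2\le C/n. \tag{4.2}$$

By (3.6) and the second bound in (4.2), the variance of $\hat\rho_\sigma(x)$ is at most $C/n$ for every $x$. Put $\bar\rho=E\hat\rho_\sigma$ and $\bar\alpha=\nu/\bar\rho$. Taylor's formula for $t\mapsto1/t$ gives

$$E\|\alpha_\sigma-\bar\alpha\|^2\le C/n,\qquad \|E\alpha_\sigma-\bar\alpha\|\le C/n.$$

Expanding $R_\alpha(x)$ to second order at $\bar\alpha$, we obtain $ER_{\alpha_\sigma}(x)=R_{\bar\alpha}(x)+O(1/n)$. Together with the first bound in (4.2), this shows that $\sup|\bar\rho-R_{\nu/\bar\rho}|\le C/n$. A second application of (3.6) gives

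$$\sup|\bar\rho-\rho_\nu|\le C/n.$$

Each arrangement of $(y,x)$ arises once by inserting $x$ into one of the $n+1$ gaps of an arrangement of $y$. Hence

$$\frac{L^\circ_{n+1}(y,x)}{L^\circ_n(y)}=\frac1{n+1}\sum_{j=0}^nE\{w(x,\zeta_j)+O(\gamma^{n-j})\}=\bar\rho(x)+O(1/n).$$

The ratio lies in $[1/K,K]$, so we may take logarithms. ■

## V. Likelihood of Ordered Observations

Summing Lemma 4.2 over sample sizes would leave an error of order $\log n$. We avoid it by exchanging observations at a fixed sample size.

*Theorem 5.1:* Let (2.3) hold, as it does for system (2.1) with noise satisfying (2.2). There is a constant $C$, depending only on $B$ and $\gamma$, such that for every $n\ge1$ and every $y\in S^n$,

$$|\log L_n(y)-n\Lambda(\nu_y)|\le C.$$

*Proof:* Put $d_n(y)=\log L_n^\circ(y)-n\Lambda(\nu_y)$. Adding a point $x$ to $y$ changes the empirical measure by at most $2/(n+1)$ in norm. By (3.7),

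$$(n+1)\Lambda(\nu_{(y,x)})=n\Lambda(\nu_y)+\log\rho_{\nu_y}(x)+O(1/n).$$

Lemma 4.2 thus gives $d_{n+1}(y,x)=d_n(y)+O(1/n)$ for every $x$. Hence, for $n\ge2$, replacing one argument of the symmetric function $d_n$ changes it by $O(1/n)$. After $n$ replacements, $d_n(y)=d_n(o,\dots,o)+O(1)$.

For any constant sample $(x,\dots,x)$, we have $L_n=\int q_n\,d\delta_x^n$ and $\Lambda(\delta_x)=\log\lambda(\delta_x)$. So $d_n(x,\dots,x)=O(1)$ by (3.2). This also covers $n=1$. ■

By (2.4), for every symmetric $\Phi\ge0$,

$$c\,E\{\Phi(X^*)e^{n\Lambda(\nu_{X^*})}\}\le E\Phi(X)\le C\,E\{\Phi(X^*)e^{n\Lambda(\nu_{X^*})}\}. \tag{5.1}$$

Let us compare this with known results. Large deviation theory, see Donsker and Varadhan [8], evaluates probabilities of topologically regular sets of empirical measures to within $e^{o(n)}$. In (5.1) the event is arbitrary and the factor is constant. For Markov chains on a finite set, Whittle [21] gave an exact formula for the distribution of transition counts. Our constant does not depend on the size of the state space, and all observations may be distinct.

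For a first-order chain, $n!L_n$ is a weighted count of Hamiltonian paths. Cuckler and Kahn [6] count Hamiltonian cycles of Dirac graphs to within $e^{o(n)}$. Barvinok [1] compares positively weighted counts with a permanent to within $n^{O(\log n)}$. For permanents themselves, finer approximations are in McCullagh [18] and in [12]. The proof of Theorem 5.1 never uses the normalization of $g$, so it applies to all path weights satisfying (2.3), including those of infinite range.

## VI. Decoupling and Its Exponents

Let $D(\cdot\|\cdot)$ denote relative entropy, and write $D(\nu)=D(\nu\|\pi)$. Let $\mathcal P$ be the set of probability measures with bounded $\log(d\nu/d\pi)$. For bounded $h$, put

$$p(h)=\log\lambda(e^h\pi)=\lim_{n\to\infty}\frac1n\log E\exp\sum_{t=1}^nh(X_t).$$

Then $I(\nu)=\sup_h\{\int h\,d\nu-p(h)\}$ is the usual large deviation rate function. Define

$$r_-=\inf\frac{D(\nu)}{I(\nu)},\qquad r_+=\sup\frac{D(\nu)}{I(\nu)},\qquad \nu\in\mathcal P,\ \nu\ne\pi. \tag{6.1}$$

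*Lemma 6.1:* Let (2.3) hold. Then $\Lambda=D-I$ on $\mathcal P$. If $\pi$ is not concentrated on a finite set, then $c\le r_-\le1\le r_+\le C$.

*Proof:* The identity follows on replacing $h$ by $h+\log(d\nu/d\pi)$ in the definition of $I$.

Jensen's inequality gives $p(h)\ge\int h\,d\pi$, with equality at $h=0$. Differentiating by means of (3.4), we find $R_\pi=1$ almost everywhere with respect to $\pi$. By (3.6), $\rho_\pi=R_\pi$. Hence (3.7) gives $|\Lambda(\nu)|\le C\|\nu-\pi\|^2$ on $\mathcal P$.

Again by (3.4), $p(h)\le\int h\,d\pi+C\sup h^2$ for $|h|\le1$. Choosing $h=c\|\nu-\pi\|\operatorname{sign}(d\nu/d\pi-1)$ shows that $I(\nu)\ge c\|\nu-\pi\|^2$. Pinsker's inequality gives the same bound for $D$. Thus $|D-I|\le C\min(D,I)$, and $c\le D/I\le C$.

Finally, $\pi$ has sets of arbitrarily small positive measure, so $D$ is unbounded on $\mathcal P$. Since $|D-I|\le\log K$, the ratio $D/I$ comes arbitrarily close to one. ■

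*Theorem 6.1:* Let (2.3) hold and let $\pi$ not be concentrated on a finite set. Both conditions hold for system (2.1) with noise satisfying (2.2).

a) For every $r>r_+$ there is a constant $C_r$ such that, for all $n$ and all measurable symmetric $\Phi\ge0$,

$$E\Phi(X)\le C_r\big(E\Phi(X^*)^r\big)^{1/r}. \tag{6.2}$$

b) For every $0<r<r_-$ there is a constant $c_r>0$ such that, for all $n$ and all such $\Phi$,

$$E\Phi(X)\ge c_r\big(E\Phi(X^*)^r\big)^{1/r}. \tag{6.3}$$

c) Inequality (6.2) fails for $0<r<r_+$, and (6.3) fails for $r>r_-$. This remains so if only the products $\Phi(y)=\prod_te^{h(y_t)}$ with bounded $h$ are admitted and the constants are replaced by $e^{o(n)}$.

The constants in a) and b) depend only on $B$, $\gamma$, $r$, and $r_\pm$.

*Proof:* In cases a) and b), put $s=r/(r-1)$. By Lemma 6.1, $s\Lambda\le\theta D$ on $\mathcal P$, where

$$\theta=\frac{1-1/r_+}{1-1/r}\quad\text{in case a)},\qquad \theta=\frac{1/r_--1}{1/r-1}\quad\text{in case b)}.$$

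In both cases $0\le\theta<1$. Owing to (3.7), Lemma C1 in Appendix C applies to $F=s\Lambda$. Together with Theorem 5.1, it gives

$$\sup_nEL_n(X^*)^s<\infty.$$

Hölder's inequality applied to (2.4) proves a). The reverse Hölder inequality, with $0<r<1$ and $s<0$, proves b).

Suppose (6.2) holds for products with a factor $e^{o(n)}$. Then $p(h)\le r^{-1}\log\int e^{rh}d\pi$ for all bounded $h$. Taking $h=r^{-1}\log(d\nu/d\pi)$ gives $I(\nu)\ge D(\nu)/r$, so $r\ge r_+$. If instead (6.3) holds in this sense, then

$$I(\nu)\le\sup_h\Big\{\int h\,d\nu-\frac1r\log\int e^{rh}d\pi\Big\}=\frac{D(\nu)}r,$$

so $r\le r_-$. ■

Decoupling inequalities for products are classical, see Klein, Landau, and Shucker [16] for Gaussian processes. Under (2.3), an exponent valid for products is, after an arbitrarily small change, valid for all symmetric functions.

For example, let $b_i=0$ for $i>l$ in (2.1). Split the time indices into residue classes modulo $l+1$. Hölder's inequality gives (6.2) for products with $r=l+1$. Hence every $r>l+1$ works for every statistic of the ordered observations.

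## VII. Application to Identification Algorithms

In this section the data come from (2.1) with noise satisfying (2.2). We fix $r>r_+$ and $0<r'<r_-$, and constants may depend on them and on the system. An algorithm may use the ordered observations or, more generally, the observations after a uniformly random permutation. We write $P^*$ for probability when the same algorithm is applied to independent pairs with distribution $\pi$.

*Corollary 7.1:* For every event $\mathcal E$ determined by such an algorithm,

$$c\,P^*(\mathcal E)^{1/r'}\le P(\mathcal E)\le C\,P^*(\mathcal E)^{1/r}.$$

In particular, suppose that a statistic $J$ satisfies $P^*\{J>a+bt\}\le2e^{-t}$ for all $t\ge0$, with $b>0$. Then

$$P\{J>a+bt\}\le Ce^{-t/r},\qquad EJ\le a+Cb.$$

*Proof:* Let $\Phi$ be the probability of $\mathcal E$ given the sample. It is symmetric, and $\Phi^r\le\Phi\le\Phi^{r'}$. Apply Theorem 6.1 and integrate the tail. ■

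The leading term $a$ is unchanged, and no logarithmic factor appears. By the Borel–Cantelli lemma, bounds which fail under $P^*$ with probability $O(n^{-k})$, for some $k>r$, hold for the system eventually, with probability one.

We now turn to bandwidth selection. The target is the regression $\mu(u)=E\{Y_t|U_t=u\}=b_0m(u)+\text{const}$. Write $d(f)=\int(f-\mu)^2dP_U$, where $P_U$ is the input distribution.

Set aside $l$ of the $n$ pairs uniformly at random, with no blocks or gaps in time. From the other pairs, ordered, compute any estimates $\mu_1,\dots,\mu_N$, for instance those of [10] with $N$ different bandwidths. Truncate them at a fixed level not smaller than $\sup|\mu|$. Let $\hat\mu$ be the one with the smallest squared prediction error on the pairs set aside.

*Corollary 7.2:* Suppose, in addition, that $Ee^{\tau|Z_0|}<\infty$ for some $\tau>0$. For every $\delta>0$ there is a constant $C_\delta$, independent of $n$, $l$, $N$, and the estimates, such that

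$$E\,d(\hat\mu)\le(1+\delta)\,E\min_{j\le N}d(\mu_j)+C_\delta\frac{1+\log N}{l}.$$

*Proof:* We use the usual argument for independent pairs. Under $P^*$, condition on the pairs used to compute the estimates. The variable $(Y-\mu_j(U))^2-(Y-\mu(U))^2$ has mean $d(\mu_j)$. Since $Y-\mu(U)$ is independent of $U$ and has an exponential moment, the $k$th absolute moment of this variable is at most $k!\,C^kd(\mu_j)$ for $k\ge2$.

Fix $0<\epsilon<1$. By Bernstein's inequality and the union bound, with probability at least $1-2e^{-t}$, each of the $N$ empirical means differs from $d(\mu_j)$ by at most $\epsilon d(\mu_j)+C_\epsilon(t+\log N)/l$. Choose $\epsilon$ so that $(1+\epsilon)/(1-\epsilon)=1+\delta$, and apply Corollary 7.1 to $J=d(\hat\mu)-(1+\delta)\min_jd(\mu_j)$. ■

## VIII. Final Remarks

Our restriction on the noise is stronger than that in [10], and it cannot simply be dropped. Let the input be uniform on $[-1,1]$, let $m=\operatorname{sign}$, and let

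$$Y_t=m(U_t)+\tfrac12m(U_{t-1})+Z_t,\qquad |Z_t|<\tfrac12.$$

The symmetric statistic $\sum_t[m(U_t)-\operatorname{sign}(Y_t-m(U_t))]$ telescopes, so its modulus never exceeds 2. For independent pairs, this event has probability $O(n^{-1/2})$. Thus (6.2) fails for every $r$, although the process is 1-dependent. Fast mixing alone is therefore insufficient.

Condition (2.2) can, however, always be enforced. It is preserved by convolution with any distribution, so it suffices to add independent Laplace variables of any fixed small scale to the recorded outputs. The regression is not changed. Normal noise also leads to (2.3) if the sensor clips the output to a bounded interval. Normal noise without either modification is not covered by our theorems. Nor do we decide the critical cases $r=r_\pm$.

Condition (2.3) holds also for Wiener and Wiener–Hammerstein systems with a bounded i.i.d. input, a Lipschitz characteristic, exponentially stable linear parts, and output noise satisfying (2.2). The verification is that of Section II. It holds as well for Markov chains of any finite order whose transition densities with respect to $\pi$ are bounded from above and away from zero.

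## Appendix A. Insertion Operators

We prove Lemma 3.1. When sequences are folded at the cut, $A$ becomes a Ruelle transfer operator, see Bowen [4]. We give the standard argument for its spectral gap because the constants must not depend on $S$, $\alpha$, or $\alpha'$.

*Spectral gap.* We have $A^ku(z)=\int W(\omega,z)u(\omega z)\,d(\alpha\otimes\alpha')^k(\omega)$. Here $\omega z$ is $z$ with $k$ entries inserted on each side of the cut, and $W$ is a product of $2k$ weights $w$. Each application of $A$ increases the depth of agreement by one. Hence $\operatorname{var}_j\log W(\omega,\cdot)\le C\gamma^j$, and the same bound holds for $\log v_k$, where $v_k=A^k1$.

Put $u_k=A^ku/v_k$. Then $u_{l+k}(z)$ is the mean of $u_l(\omega z)$ under the probability density $W(\omega,z)v_l(\omega z)/v_{l+k}(z)$. If $z$ and $z'$ agree to depth $j\ge0$, the logarithms of their densities differ by at most $C\gamma^j$. Therefore

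$$[u_{l+k}]\le\gamma^k[u_l]+C\operatorname{var}_0u_l,\qquad 
\operatorname{var}_0u_{l+k}\le(1-c)\operatorname{var}_0u_l+\gamma^k[u_l].$$

Choose first $\epsilon$ small and then $k$ large. The quantity $\operatorname{var}_0u_l+\epsilon[u_l]$ then contracts by a fixed factor every $k$ steps. The intervals $[\inf u_l,\sup u_l]$ are nested. Thus, for some number $M(u)$,

$$\|u_l-M(u)\|_{\mathcal B}\le C\beta^l\|u\|_{\mathcal B}.$$

Clearly, $M$ is linear and positive, and $M(1)=1$.

Take $u=A1$ and define, for now, $\kappa=M(A1)$. Then $v_{k+1}/v_k=\kappa+O(\beta^k)$ in $\mathcal B$, and these ratios lie in $[K^{-4},K^4]$. Hence $\kappa^{-k}v_k$ converges geometrically in $\mathcal B$ to some $v\ge c$ with $\|v\|_{\mathcal B}\le C$. This proves (3.3), and it follows that $Av=\kappa v$, $MA=\kappa M$, and $M(v)=1$.

*The eigenvalue.* By (3.3), every bounded functional $M'$ with $M'A=\kappa M'$ is a multiple of $M$. Since $T_\alpha$ commutes with $A$, we get $MT_\alpha=M(T_\alpha1)M$.

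By (2.3), the weight of inserting a word $x_1\dots x_k$ is within constant factors of $q_k(x_1,\dots,x_k)$. Thus $M(T_\alpha1)^k=M(T^k_\alpha1)$ is within constant factors of $\int q_k\,d\alpha^k$. This proves (3.2). The same argument applies to $T'_{\alpha'}$, so $\kappa=\lambda(\alpha)\lambda(\alpha')$ and

$$\lambda(\alpha)=\int M(w(x,\cdot))\,\alpha(dx),\qquad \lambda(\alpha')=\int M(w(x,\cdot))\,\alpha'(dx). \tag{A.1}$$

The functional $M$ may be taken under the integral because it is a bounded limit of integrals.

*Smoothness.* By (3.3), the resolvent of $A/\kappa$ is bounded by $C$ on the set

$$\{\zeta\in\mathbb C:\ |\zeta|\ge(1+\beta)/2,\ |\zeta-1|\ge(1-\beta)/4\}.$$

The operator $A$ is a bounded bilinear function of the complex measures $(\alpha,\alpha')$. By the Neumann series, the resolvent bound persists in a complex ball of radius $c$ around each point of $\mathcal M^2$. In this ball, the simple dominant eigenvalue $\kappa$ and its Riesz projection $\Pi=vM$ are bounded and analytic, see Kato [15, Ch. VII].

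After decreasing the radius, the same holds for $v=\Pi1$, for $M(u)=\Pi u(z)/v(z)$ with any fixed $z$, and for $G=(\mathrm{Id}-A/\kappa+\Pi)^{-1}-\Pi$. Cauchy's estimates bound their derivatives. In particular, $M$ differs from $M_\alpha$ by $O(\|\alpha'-\alpha\|)$. Subtracting the two equalities in (A.1) now gives (3.4). ■

## Appendix B. Strong Convexity

*Lemma B1:* Let (2.3) hold. Then (3.8) holds for every probability measure $\nu$ and all $|h|,|h'|\le\log K$.

*Proof:* Let $\alpha$ be a probability measure, and let $(z_1,\dots,z_k)$ have a density proportional to $q_k^\circ$ with respect to $\alpha^k$. We claim that, for bounded $f$,

$$\operatorname{Var}\sum_{i=1}^kf(z_i)\ge ck\operatorname{Var}_\alpha f. \tag{B.1}$$

We may assume $\int f\,d\alpha=0$. Let $p_i$ be the conditional density of $z_i$ given the other coordinates. By (2.3), $c\le p_i\le C$, and changing $z_j$ changes $p_i$ by at most $C\gamma^{|i-j|}$.

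The variable $H_i=f(z_i)/p_i$ has zero mean given the other coordinates. Hence $EH_if(z_j)$ equals $\|f\|^2_\alpha$ for $j=i$ and zero otherwise. For $j\ne i$, the variable $H_i$ is also orthogonal to $H_j$ evaluated with $z_i$ replaced by $o$. Consequently,

$$|EH_iH_j|\le C\gamma^{|i-j|}\|f\|_\alpha^2$$

for all $i,j$. The Cauchy–Schwarz inequality for $\sum_iH_i$ and $\sum_if(z_i)$ gives (B.1).

Now let $f=h-h'$, $\alpha_t=e^{h'+tf}\nu$, and $\phi(t)=\log\lambda(\alpha_t)$ for $0\le t\le1$. The second derivative of $k^{-1}\log\int q_k^\circ\,d\alpha_t^k$ is $k^{-1}$ times the variance in (B.1) for the normalized $\alpha_t$. It is therefore at least $c\operatorname{Var}_\nu f$. Pointwise limits preserve convexity, so $\phi''\ge c\operatorname{Var}_\nu f$.

By (3.4), $\phi'(t)=\int f\,d\tilde\nu$, where $\tilde\nu=R_{\alpha_t}\alpha_t/\lambda(\alpha_t)$ is a probability measure with $c\le d\tilde\nu/d\nu\le C$. Hence

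$$(e^\phi)''=e^\phi(\phi''+\phi'^2)\ge c\Big[\operatorname{Var}_{\tilde\nu}f+\Big(\int f\,d\tilde\nu\Big)^2\Big]\ge c\|f\|_\nu^2.$$

The left side of (3.8) equals $(e^\phi)'(1)-(e^\phi)'(0)$, and the lemma follows. ■

## Appendix C. An Exponential Bound for Independent Observations

The lemma below is related to the Laplace approximations of Bolthausen [2] and to an estimate of Jabin and Wang [14] for small quadratic functionals. Its last step uses conditioning to reduce correlations, as in Raghavendra and Tan [20]. In this appendix, $C$ and $c$ depend only on $b$.

*Lemma C1:* Let $F$ be a measurable function of probability measures on $S$ with $|F|\le b$. Suppose that, for some bounded functions $\varphi_\nu$ and all $\nu,\nu'$,

$$\Big|F(\nu')-F(\nu)-\int\varphi_\nu\,d(\nu'-\nu)\Big|\le b\|\nu'-\nu\|^2. \tag{C.1}$$

If $F\le\theta D$ on $\mathcal P$, with $0\le\theta<1$, then, for all $n$,

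$$\log\int e^{nF(\nu_y)}\pi^n(dy)\le\frac{C}{(1-\theta)^2}.$$

*Proof:* *Step 1.* Let $\hat\nu$ be the empirical measure of $k$ independent draws from $\nu$, or of $k$ draws without replacement from a list with empirical measure $\nu$. The conditional means of $\hat\nu$ given the successive draws form a martingale leading from $\nu$ to $\hat\nu$. Its increments have norm at most $2/k$. Apply (C.1) to each increment. The linear terms have zero mean, so

$$|EF(\hat\nu)-F(\nu)|\le4b/k. \tag{C.2}$$

*Step 2.* We show that, for every distribution $Q$ on $S^k$ whose one-dimensional marginals all equal $\nu$,

$$E_QF(\hat\nu)\le F(\nu)+\frac Ck\big(1+D(Q\|\nu^k)\big). \tag{C.3}$$

Let $(V_1,\dots,V_k)$ have distribution $\nu^k$, and define

$$W_0=kF(\hat\nu)-kEF(\hat\nu),\qquad W=W_0-\sum_{i=1}^kE\{W_0|V_i\}.$$

Let $W^{(i)}$ be $W$ with $V_i$ replaced by an independent copy $V'_i$. Given $(V_i,V_i')$, the difference $W-W^{(i)}$ has zero mean. By (C.1), changing any other coordinate changes this difference by at most $C/k$, since the linear terms cancel.

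The bounded differences inequality [3, Theorem 6.2] gives $E\exp\{ck(W-W^{(i)})^2\}\le2$. By Jensen's inequality, $\Sigma=\sum_i(W-W^{(i)})^2$ satisfies $Ee^{c\Sigma}\le2$. The exponential Efron–Stein inequality [3, Theorem 6.16] implies that any bounded centered function $W$ of independent variables satisfies

$$Ee^{tW}\le Ee^{2t^2\Sigma},\qquad t>0.$$

Hence $Ee^{tW}\le2$ for some $t=t(b)>0$. The variational formula for entropy gives $tE_QW\le D(Q\|\nu^k)+\log2$. The terms subtracted from $W_0$ have zero mean under $Q$. Together with (C.2), this proves (C.3).

*Step 3.* Now let $(V_1,\dots,V_n)$ have the exchangeable distribution $Q$ with density proportional to $e^{nF(\nu_y)}$ with respect to $\pi^n$. Put $H=D(Q\|\pi^n)$. The logarithm to be bounded equals

$$nEF(\nu_V)-H. \tag{C.4}$$

Let $\nu_j\in\mathcal P$ be the conditional distribution of $V_{j+1}$ given $V_1,\dots,V_j$, and put $e_j=ED(\nu_j)$. By exchangeability, $\{\nu_j\}$ is a martingale. Therefore

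$$ED(\nu_i\|\nu_j)=e_i-e_j\ge0\quad\text{for } i\ge j,\qquad H=\sum_{j=0}^{n-1}e_j.$$

Take an integer $N\ge2$. For $n<N^2$, (C.4) is at most $bN^2$. Otherwise, put $k=\lfloor n/N^2\rfloor$. Since the $e_j$ are nondecreasing,

$$e_{Nk}\le\frac{H}{n(1-1/N)}.$$

Moreover, some $j\in\{0,k,\dots,(N-1)k\}$ satisfies $e_{j+k}-e_j\le e_{Nk}/N$.

Given $V_1,\dots,V_j$, the block $V_{j+1},\dots,V_{j+k}$ has all marginals equal to $\nu_j$. Its mean relative entropy with respect to $\nu_j^k$ is

$$\sum_{i=j}^{j+k-1}(e_i-e_j)\le k\,e_{Nk}/N.$$

Given $\nu_V$ instead, the same block is a sample without replacement. Applying (C.2), then (C.3), and then $F\le\theta D$, we obtain

$$EF(\nu_V)\le EF(\nu_j)+\frac Ck+\frac{Ce_{Nk}}N\le\Big(\theta+\frac CN\Big)e_{Nk}+\frac Ck.$$

Thus (C.4) is at most

$$\Big(\frac{\theta+C/N}{1-1/N}-1\Big)H+CN^2.$$

The coefficient of $H$ is nonpositive as soon as $N\ge(C+1)/(1-\theta)$. Choosing the smallest such $N$ completes the proof. ■

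## References

[1] A. Barvinok, "On testing Hamiltonicity of graphs," *Discrete Mathematics*, vol. 338, pp. 53-58, 2015.

[2] E. Bolthausen, "Laplace approximations for sums of independent random vectors," *Probability Theory and Related Fields*, vol. 72, pp. 305-318, 1986.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press: Oxford, 2013.

[4] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics 470, Springer: Berlin, 1975.

[5] S. Chatterjee, "Stein's method for concentration inequalities," *Probability Theory and Related Fields*, vol. 138, pp. 305-321, 2007.

[6] B. Cuckler and J. Kahn, "Hamiltonian cycles in Dirac graphs," *Combinatorica*, vol. 29, pp. 299-326, 2009.

[7] D. F. de Bernardini, C. Gallesco, and S. Popov, "On uniform closeness of local times of Markov chains and i.i.d. sequences," arXiv:1610.02532, 2016.

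[8] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Communications on Pure and Applied Mathematics*, vol. 28, pp. 1-47, 1975.

[9] A. R. Esposito and M. Mondelli, "Concentration without independence via information measures," arXiv:2303.07245, 2023.

[10] W. Greblicki, "Nonlinearity estimation in Hammerstein systems based on ordered observations," *IEEE Transactions on Signal Processing*, vol. 44, pp. 1224-1233, 1996.

[11] W. Greblicki and M. Pawlak, "Dynamic system identification with order statistics," *IEEE Transactions on Information Theory*, vol. 40, pp. 1474-1489, 1994.

[12] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[13] J. D. Hart, "Some automated methods of smoothing time-dependent data," *Journal of Nonparametric Statistics*, vol. 6, pp. 115-142, 1996.

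[14] P.-E. Jabin and Z. Wang, "Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels," *Inventiones Mathematicae*, vol. 214, pp. 523-591, 2018.

[15] T. Kato, *Perturbation Theory for Linear Operators*, Springer: Berlin, 1966.

[16] A. Klein, L. J. Landau, and D. S. Shucker, "Decoupling inequalities for stationary Gaussian processes," *The Annals of Probability*, vol. 10, pp. 702-708, 1982.

[17] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[18] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," *Journal of Statistical Computation and Simulation*, vol. 84, pp. 404-414, 2014.

[19] M. H. Neumann, "Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations," *The Annals of Statistics*, vol. 26, pp. 2014-2048, 1998.

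[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, pp. 373-387, 2012.

[21] P. Whittle, "Some distribution and moment formulae for the Markov chain," *Journal of the Royal Statistical Society*, Ser. B, vol. 17, pp. 235-242, 1955.
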